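# Uniform Compressed Sensing of Low-Rank and Joint-Sparse Matrices at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $n_1\times n_2$ matrices that are close to having rank $r$ and $k$ nonzero rows. For each $1\le p<2$ we construct a sampling operator with $O_p(k\log(en_1/k)+kr+n_2r)$ measurements and a polynomial-time decoder that is stable in the Schatten $p$-norm. The guarantee holds for all matrices and all noise vectors at once. Both the number of measurements and the noise amplification are of optimal order. Earlier efficient guarantees of this kind need $rk\log(en_1/k)$ measurements. The operator can also be drawn without knowing $r$ and $k$. It then serves all pairs $(r,k)$ at the optimal rate, with a larger error constant. Golbabaee and Vandergheynst claimed this rate for joint nuclear and $\ell_2/\ell_1$ norm minimization. We show that their error bound is impossible at this rate for every linear operator and every decoder, and we replace it by one that is attainable.

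## I. Introduction

Consider an $n_1\times n_2$ matrix with at most $k$ nonzero rows and rank at most $r\le\min(k,n_2)$. Once those rows are located, about $r(k+n_2)$ numbers describe it. Adding the cost of locating them gives the benchmark

$$d(r,k)=\ell_k+r(k+n_2),\qquad \ell_k=k\log(en_1/k).$$

Three questions arise.

- Can $O(d(r,k))$ linear measurements and an efficient decoder handle all such matrices, under worst-case noise and model error?
- Must the measurements be tuned to $r$ and $k$?
- Which error bounds are possible at this rate?

The main theorem of Golbabaee and Vandergheynst [1] asserts that a convex program reaches this benchmark. That theorem is false, as follows from work of Oymak et al. [2]. To our knowledge, the best valid guarantee that is efficient, stable and uniform over the model is due to Bahmani and Romberg [3]. It needs $r(\ell_k+n_2)$ measurements and an operator tuned to $k$. This exceeds $d(r,k)$ by a factor of up to $\min\{r,\log(en_1/k)\}$.

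We remove this factor. For every $1\le p<2$, one operator with $O_p(d(r,k))$ measurements and a polynomial-time decoder give

$$\|\widehat X-X\|_p\le C\,r^{1/p-1/2}\big(\operatorname{dist}_{r,k}(X)+\|z\|_2\big)\tag{1}$$

for every matrix $X$ and every noise vector $z$, up to a numerical error that halves at each iteration. Here $\operatorname{dist}_{r,k}$ is the distance to the model in its atomic norm. No method, efficient or not, achieves (1) with $o(d(r,k))$ measurements.

Two limits should be stated at the outset. Our operator is a correlated Gaussian one, not an i.i.d. one. Also, for the Frobenius norm ($p=2$) we obtain both the optimal rate and a constant error factor only in part of the parameter range, for instance when $r\ge\log^2(en_1/k)$. In general one of the two loses a factor $r^\epsilon$, with $\epsilon>0$ arbitrary.

### A. Application in Multichannel Acquisition

A signal whose $n_2$ channels are mixtures of a few sparse sources has the structure above [1]. The number of sources and their sparsity are seldom known when the sensor is built. Corollary 2 allows both to be chosen after acquisition, at only a constant cost in the number of measurements.

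### B. Paper Organization

Section II reviews earlier methods. Section III defines the operator and the decoder. Section IV states the guarantees and the lower bounds, which are proved in Section V. Section VI bounds the running time.

### C. Notations

We write $\sigma_l(X)$ for the decreasing singular values and $\|X\|_p$ for their $\ell_p$ norm. Thus $\|X\|_1=\|X\|_*$ is the nuclear norm. The Frobenius and spectral norms are $\|X\|_F$ and $\|X\|$, and $\|X\|_{2,1}$ is the sum of the Euclidean norms of the rows.

The matrix $[X]_a$ consists of the first $a$ terms of a fixed singular value decomposition (SVD). By Mirsky's inequality $\|\sigma(X)-\sigma(X')\|_{\ell_p}\le\|X-X'\|_p$, it is a best rank-$a$ approximation in every Schatten norm. The matrix $X_T$ keeps the rows in $T$ and is zero elsewhere. We identify it with its $|T|\times n_2$ submatrix when convenient.

Let $\Sigma_{r,k}$ be the set of matrices with rank at most $r$ and at most $k$ nonzero rows. Its atomic norm and the associated distance are

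$$\|N\|_{(r,k)}=\min\Big\{\sum_i\|N_i\|_F:\ N=\sum_iN_i,\ N_i\in\Sigma_{r,k}\Big\},\qquad \operatorname{dist}_{r,k}(X)=\min_{X_0\in\Sigma_{r,k}}\|X-X_0\|_{(r,k)}.$$

Throughout, $\alpha=1/p-1/2$. Hölder's inequality gives $\|N\|_p\le r^\alpha\|N\|_{(r,k)}$.

## II. Compressed Sensing with Two Priors

*1) Acquisition.* We observe $y=\mathcal A(X)+z\in\mathbb R^m$, where $\mathcal A$ is linear. A guarantee is *uniform* if one draw of $\mathcal A$ works for all $X$ and $z$, including those that depend on $\mathcal A$.

*2) Recovery from One Prior.* For Gaussian $\mathcal A$, minimizing $\|X\|_{2,1}$ succeeds with $O(\ell_k+kn_2)$ measurements [4]. Minimizing $\|X\|_*$ succeeds with $O(r(n_1+n_2))$ measurements [5].

*3) Joint Nuclear and $\ell_2/\ell_1$ Minimization.* Theorem 2 of [1] concerns three programs that combine these norms. It assumes a restricted isometry property (RIP) that holds with $O(d(r,k))$ Gaussian measurements. It claims, for every $X_0\in\Sigma_{r,k}$ with row support $T_0$ and for $\|z\|_2\le\varepsilon$, that

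$$\|\widehat X-X\|_F\le\Lambda\Big(\frac{\|X-X_{T_0}\|_{2,1}}{\sqrt k}+\frac{\|X-X_0\|_*}{\sqrt{2r}}\Big)+\Lambda'\varepsilon.\tag{2}$$

The proof uses $\sum_i\|N_{T_i}\|_*\le\|N\|_*$ for disjoint groups of rows $T_i$. This fails for a matrix with equal nonzero rows. For Gaussian operators, such programs do no better in order than the better single norm [2].

Sort the rows of $N$ by norm into groups $T_i$ of size $k$, and cut the SVD of each group into pieces of rank $r$. The usual comparison of consecutive pieces gives

$$\|N\|_{(r,k)}\le\|N\|_F+\frac{\|N\|_{2,1}}{\sqrt k}+\frac1{\sqrt r}\sum_i\|N_{T_i}\|_*.$$

So our measure of model error is controlled by the quantities that appear in [1] just before the faulty step.

*4) Non-Convex Recovery.* Under the RIP, an ideal decoder is stable in the atomic norm [6], but it is not known to be efficient. Sparse power factorization [7] needs a peakiness condition or a good initial point. Reweighted least squares [8] is known to converge locally.

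*5) Nested Sampling.* Bahmani and Romberg [3] measure $\mathcal B(\Psi X)$, where $\Psi$ has the RIP for sparse vectors and $\mathcal B$ has it for low-rank matrices. They invert the two maps in turn; see also [9]. Since $\Psi$ needs about $\ell_k$ rows, they use

$$m=O\big(rk\log(en_1/k)+rn_2\big).$$

A Vandermonde $\Psi$ removes the logarithm for exact data but sacrifices stability. The two-step scheme of [10] also avoids it, under extra conditions on $X$.

*6) Rank-Aware Recovery.* Higher rank makes the row support easier to find from $\Psi X$, so fewer rows of $\Psi$ suffice [11], [12]. We build on this observation and on nesting. The difficulty is that a uniform guarantee must handle every profile of singular values within one measurement budget.

## III. Graded Sampling and Matrix Approximation

### A. The Sampling Operator

The operator depends on $m$, on $p\in[1,2)$ and on an integer rank cap $1\le\rho\le n_2$. It does not depend on $k$. Let the integer $g\ge2$ and the number $C_2$ be absolute constants, fixed in Section V. Put

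$$\kappa=2^g,\qquad q=2^{1/\alpha}\ge4,\qquad\beta=q^{-g},\qquad M=m/C_2,\qquad J=\lceil\log_q\rho\rceil+g.$$

Then $\beta^\alpha=1/\kappa$ and $\beta\le\kappa^{-2}$. For $0\le j\le J$, set

$$\rho_j=\min\{q^j,\rho\},\qquad s_j=\lceil M/\rho_j\rceil.$$

Exactly $g+1$ levels have $\rho_j=\rho$.

Draw $\Phi_j\in\mathbb R^{s_j\times n_1}$ with independent $\mathcal N(0,1/s_j)$ entries. Let $\mathcal B$ map tuples $Y=(Y_0,\dots,Y_J)$, with $Y_j\in\mathbb R^{s_j\times n_2}$, to $\mathbb R^m$, and give it independent $\mathcal N(0,1/m)$ entries. All draws are independent. Define

$$\Phi(X)=(2^j\Phi_jX)_{j=0}^J,\qquad \mathcal A(X)=\omega^{-1}\mathcal B(\Phi(X)),\qquad\omega^2=\sum_{j=0}^J4^j.\tag{3}$$

Then $\mathbb E\|\mathcal A(X)\|_2^2=\|X\|_F^2$, as for the Gaussian operator of [1]. Noise is measured on this scale. We do not claim that $\mathcal A$ satisfies the two-sided RIP of [1]. Note that $2^J\le\omega\le4\kappa\rho^\alpha$.

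Level $j$ is intended for components of rank about $q^j$. All levels share the same $m$ measurements, so their number does not enter the sampling rate.

For a tuple $Y$, put

$$\|Y\|_F^2=\sum_j\|Y_j\|_F^2,\qquad\|Y\|_\sharp=\sum_j\frac{\|Y_j\|_*}{\sqrt{\rho_j}},\qquad\operatorname{rk}(Y)=\sum_j\frac{\operatorname{rank}Y_j}{\rho_j}.$$

Finally, let $b=2g+72$ and $\mu=1/(8\sqrt b)$.

### B. The Decoder

The decoder receives $y$, the operator, a pair $(r,k)$ with $r\le\rho$, and an iteration count $\nu$. It needs no bound on the noise or on the model error. Put $J_r=\lceil\log_qr\rceil+g\le J$.

Given $Z\in\Sigma_{r,2k}$ and $\eta>0$, the procedure $\mathrm{Step}(Z,\eta)$ is as follows.

1. **Estimate the sketch.** Let $u=\omega(y-\mathcal A(Z))$. Find $Y^\sharp$ that minimizes $\mu\|Y\|_\sharp+\|u-\mathcal B(Y)\|_2$ to within $\eta$. Set $\widehat Y_j=[Y_j^\sharp]_{3r}$ for $j\le J_r$.

2. **Assign directions to levels.** Let $\theta_j=\beta^{-1/p}q^{-j/2}\eta$. For $j\le J_r$, let $U_j$ be spanned by the right singular vectors of the $\widehat Y_i$, $i\le j$, whose singular values exceed $\theta_i$. Put $U_{J_r+1}=\mathbb R^{n_2}$. Let $Q_j$ be the orthogonal projector onto $U_{j+1}\cap U_j^\perp$.

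3. **Select rows jointly.** Let $W=\sum_{j\le J_r}\Phi_j^T\widehat Y_jQ_j$, and let $\widehat T$ index its $\min(3k,n_1)$ rows of largest norm. Set $\widehat H=W_{\widehat T}\sum_{j\le J_r}2^{-j}Q_j$ and $\widetilde X=Z+\widehat H$.

4. **Prune.** Minimize $\|\operatorname{diag}(\lambda)\widetilde X\|_p$ to within $\eta/\kappa$ over $\lambda\in[0,1]^{n_1}$ with $\sum_i(1-\lambda_i)\le k$. With $S'=\{i:\lambda_i<1/2\}$, return $[\widetilde X_{S'}]_r$. This lies in $\Sigma_{r,2k}$.

If $y=0$, the decoder returns $0$. Otherwise it sets $Z_0=0$ and $\eta_t=2^{1-t}\omega\|y\|_2$. At iteration $t$ it computes $Z'=\mathrm{Step}(Z_t,\eta_t)$. It takes $Z_{t+1}=Z'$ if $\|Z'-Z_t\|_p\le2\eta_t$, and $Z_{t+1}=Z_t$ otherwise. The output is $\widehat X=Z_\nu$.

Step 1 is a weighted matrix form of the square-root lasso [13]. Alternating an approximate correction with an approximate projection follows model-based compressed sensing [14].

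## IV. Theoretical Guarantees

### A. Sampling Operator Graded RIP

The matrices $\Phi_j$ may have too few rows to satisfy the RIP. We ask instead that they be near-isometries up to low-rank defects, with one budget for the defects of all levels. Write $\Phi_{j,S}$ for the columns of $\Phi_j$ indexed by $S$.

**Definition 1.** The pair $(\Phi,\mathcal B)$ has the *graded RIP of order $(r,k)$* if the following hold.

**(P1)** For every tuple $Y$,
$$\big|\|\mathcal B(Y)\|_2-\|Y\|_F\big|\le\tfrac12\|Y\|_F+\mu\|Y\|_\sharp.$$

**(P2)** For each nonempty $S$ with $|S|\le6k$, there are decompositions $\Phi_{j,S}=O_j+R_j$, $j\le J_r$. Each $O_j$ is injective with singular values in $[1-1/\kappa,1+1/\kappa]$, and
$$\sum_{j\le J_r}\frac{\operatorname{rank}R_j+\|R_j\|_F^2}{\rho_j}\le\beta^2.$$

**(P3)** For $j>J_r$ and $H\in\Sigma_{r,k}$, we have $\|\Phi_jH\|_*\le4\sqrt{\rho_j}\|H\|_F$.

**(P4)** Let $S$ and $O_j$ be as in (P2). Let $H$ be supported on $S$ with rank at most $2r$, and let $0\le a_0\le\dots\le a_{J_r}\le2r$ be integers. Define $Y_j=2^jO_j(H-[H]_{a_j})$ for $j\le J_r$, and $Y_j=0$ otherwise. Then $\|\mathcal B(Y)\|_2\le2\|Y\|_F$.

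In the results below, $C\ge2$ is one sufficiently large absolute constant.

**Theorem 1.** *With probability at least $1-\exp(-m/C^{1+1/\alpha})$, the operator (3) has the graded RIP simultaneously for all pairs with $1\le r\le\min(\rho,k)$, $k\le n_1$ and*

$$m\ge C\Big(\rho n_2+k\min\{\rho,\,C^{1/\alpha}r\}+C^{1/\alpha}\ell_k\Big).\tag{4}$$

The failure probability is thus at most $e^{-\ell_k}$ for each such $k$.

### B. Main Reconstruction Error Bounds

Write $\mathcal E=\operatorname{dist}_{r,k}(X)+\|z\|_2+2^{-\nu}\|y\|_2$.

**Theorem 2.** *Assume the graded RIP of order $(r,k)$. For every $X\in\mathbb R^{n_1\times n_2}$ and every $z\in\mathbb R^m$, the decoder returns $\widehat X\in\Sigma_{r,2k}$ with*

$$\|\widehat X-X\|_p\le C\rho^{\alpha}\,\mathcal E.$$

Each corollary holds on the event of Theorem 1, for all $X$ and $z$ at once.

**Corollary 1 (optimal rate and stability).** *If $\rho=r$ and $m\ge C\big(r(k+n_2)+C^{1/\alpha}\ell_k\big)$, then $\|\widehat X-X\|_p\le Cr^\alpha\mathcal E$. In particular, $O(d(r,k))$ measurements give $\|\widehat X-X\|_*\le C\sqrt r\,\mathcal E$.*

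**Corollary 2 (one operator for all pairs).** *Let $m\ge2Cn_2$ and $\rho=\min\{n_2,\lfloor m/(2Cn_2)\rfloor\}$. Simultaneously for all $k\le n_1$ and $r\le\min(k,n_2)$ with $m\ge2C^{1+1/\alpha}d(r,k)$,*

$$\|\widehat X-X\|_F\le\|\widehat X-X\|_p\le Cm^{\alpha/2}\mathcal E.$$

Indeed, these pairs satisfy $r\le\rho$ and (4), and $\rho\le\sqrt m$. The exponent $\alpha$ may be any fixed number in $(0,1/2]$.

**Corollary 3 (Frobenius norm).** *Let $0<\epsilon\le1/2$, $\rho=r$ and $L=\log(en_1/k)$. Each statement holds for a suitable $p$.*

*(a) If $m\ge C^3\big(r(k+n_2)+r^\epsilon\ell_k\big)$, then $\|\widehat X-X\|_F\le C^{1+1/\epsilon}\mathcal E$.*

*(b) If $m\ge2C^{1+1/\epsilon}d(r,k)$, then $\|\widehat X-X\|_F\le C^2\min\{r,L\}^\epsilon\mathcal E$.*

For (a), choose $C^{1/\alpha}=\max\{C^2,r^\epsilon\}$, so that $r^\alpha\le C^{1/\epsilon}$. For (b), choose $C^{1/\alpha}=\max\{C^{1/\epsilon},r/L\}$. Then $\alpha\le\epsilon$ and $r^\alpha\le CL^\epsilon$. In both cases apply Corollary 1.

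When $r^{1-\epsilon}\ge L$, part (a) uses $O(r(k+n_2))$ measurements. This many are needed even if the row support is known.

### C. Limits of Any Recovery Scheme

**Theorem 3.** *Let $r\le\min(k,n_2)$, $k\le n_1$ and $1\le p\le2$. Let $\mathcal A$ be any linear map into $\mathbb R^m$ and $\mathcal D$ any decoder.*

*(a) If $\|\mathcal D(\mathcal A(X))-X\|_p\le\Lambda r^\alpha\operatorname{dist}_{r,k}(X)$ for all $X$, then $m\ge c\,d(r,k)/\log(6\Lambda+7)$, where $c>0$ is absolute.*

*(b) Suppose the matrix of $\mathcal A$ has squared Frobenius norm at most $Dn_1n_2$. If $\|\mathcal D(\mathcal A(X)+z)-X\|_p\le\Lambda\|z\|_2$ for all $X\in\Sigma_{r,k}$ and all $z$, then $\Lambda\ge r^\alpha/\sqrt D$.*

*(c) Let $m_*=\min\{kn_2,\ r\max(n_1,n_2)\}$. If $m<m_*$, some $X\in\Sigma_{r,k}$ has the same measurements as a matrix whose nuclear and $\ell_2/\ell_1$ norms are both strictly smaller. Moreover, if $\mathcal D$ satisfies (2) for all $X$ in the absence of noise, then $m\ge m_*/(1+3\Lambda^2)$.*

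The matrix of (3) has expected squared Frobenius norm $n_1n_2$. Parts (a) and (b) therefore show that Corollary 1 is optimal in order for each fixed $p<2$.

Part (c) extends the obstruction of [2] to all operators and all decoders. For example, $r=1$, $n_2=k$ and $n_1=k^2$ give $d(r,k)=O(k\log k)$ but $m_*=k^2$. Both the programs and the error bound of [1] must therefore be replaced.

## V. Proofs

### A. Proof of Theorem 1

We use the following Gaussian facts.

- **(G1)** An $s\times n$ matrix with independent $\mathcal N(0,1/s)$ entries has expected spectral norm at most $1+\sqrt{n/s}$. With probability at least $1-2e^{-st^2/2}$, all its singular values lie within $\sqrt{n/s}+t$ of $1$ [15, Ch. 9].
- **(G2)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by $t$ with probability at most $e^{-t^2/2}$. It is also subgaussian about its mean, with variance parameter $1$.
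- **(G3)** Let $\mathcal K$ be a symmetric subset of the Euclidean unit ball, with Gaussian width $w(\mathcal K)$. With probability at least $1-e^{-t^2}$,
$$\sup_{Y\in\mathcal K}\big|\|\mathcal B(Y)\|_2-\|Y\|_F\big|\le c_0\,\frac{w(\mathcal K)+t}{\sqrt m},$$
where $c_0$ is absolute [16, Theorem 1.4].

The constant $g$ is chosen in Section V-B, independently of this subsection. Take $C_1,C_2$ sufficiently large in terms of $g$, and $C\ge\max\{3C_1C_2,\kappa^2\}$. Call the pairs in Theorem 1 admissible, and assume that there is one. Since $r\le\rho_{J_r}\le\min\{\rho,(2\kappa)^{1/\alpha}r\}$ and $\beta^{-2}=\kappa^{2/\alpha}$, every admissible pair satisfies

$$M\ge C_1\big(\rho n_2+k\rho_{J_r}+\beta^{-2}\ell_k\big).\tag{5}$$

Put $x=\beta^2M/C_1$. Apply the bound $\sum_{i\le s}\binom{n_1}{i}\le(en_1/s)^s$ with $s=\min(6k,n_1)$ and the largest admissible $k$. It shows that at most $e^{6x}$ sets $S$ need to be considered.

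*1) Properties (P2) and (P3).* Fix $S$ and define

$$\epsilon_j=\sqrt{|S|/s_j}+\frac1{4\kappa},\qquad f_j^2=\sum_l\big(|\sigma_l(\Phi_{j,S})-1|-\epsilon_j\big)_+^2,\qquad f^2=\sum_{j=0}^Js_jf_j^2.$$

By Mirsky's inequality, $f$ is a $1$-Lipschitz function of the entries of the matrices $\sqrt{s_j}\Phi_{j,S}$. By (G1),

$$\Pr(f>0)\le2\sum_je^{-s_j/(32\kappa^2)}.$$

We have $s_j\ge C_1\rho/\rho_j$. The ratios $\rho/\rho_j$ equal $1$ on the top $g+1$ levels, and are at least $1,4,4^2,\dots$ on the levels below. So this probability is at most $1/2$ for large $C_1$, and $0$ is a median of $f$.

By (G2) and a union bound, $f^2\le14x$ for all $S$, except with probability $e^{-x}$. On this event,

$$\sum_jf_j^2/\rho_j\le14\beta^2/C_1.\tag{6}$$

For $j\le J_r$, (5) gives $s_j\ge C_1k$, so $\epsilon_j\le1/(2\kappa)$. Obtain $O_j$ by moving each singular value of $\Phi_{j,S}$ to the nearest point of $[1-1/\kappa,1+1/\kappa]$. Then $\|R_j\|_F^2\le f_j^2$ and $\operatorname{rank}R_j\le4\kappa^2f_j^2$. Hence (6) gives (P2).

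For $j>J_r$ we have $\rho_j\ge r$. Let $H\in\Sigma_{r,k}$ have unit Frobenius norm and support $S$. Then

$$\|\Phi_jH\|_*\le\Big(\sum_{l\le r}\sigma_l(\Phi_{j,S})^2\Big)^{1/2}\le\sqrt r(1+\epsilon_j)+f_j\le4\sqrt{\rho_j},$$

because $rk/s_j\le\rho_j$ by (5), and $f_j^2\le\rho_j$ by (6). This is (P3).

*2) Property (P1).* Let $\mathcal K=\{Y:\|Y\|_F+2\mu\|Y\|_\sharp\le1\}$, and let $G_j$ be standard Gaussian $s_j\times n_2$ matrices. Duality, (G1) and (G2) give

$$2\mu\,w(\mathcal K)\le\mathbb E\max_j\sqrt{\rho_j}\|G_j\|\le\sqrt{2M}+\sqrt M+\sqrt{2\rho\log(J+1)}\le4\sqrt M.$$

The last step uses $\log(J+1)\le J\le\rho+g$, $\rho\le n_2$ and (5). Apply (G3) with $t=\sqrt M$. For large $C_2$, the deviation on $\mathcal K$ is at most $1/2$. By homogeneity this is (P1), and it fails with probability at most $e^{-M}$.

*3) Property (P4).* Condition on $\Phi$, and fix $r,k,S$ and $(a_j)$. Write the SVD as $H=\sum_lx_lv_l^T$ with orthonormal $v_l$. Stacking the blocks of $Y$ vertically gives $\Xi V^T$. Here $V$ has columns $v_l$, and column $l$ of $\Xi$ is $(2^j\mathbf 1_{\{l>a_j\}}O_jx_l)_j$. Pad both matrices with zeros to $2r$ columns.

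The matrix $\Xi$ lies in a fixed linear space of dimension at most $12rk$. Also $\|\Xi\|_F=\|Y\|_F$ and $\|V\|\le1$. Taking $\delta/2$-nets for both factors shows that the tuples with $\|Y\|_F\le1$ have $\delta$-covering number at most $(5/\delta)^{12rk+2rn_2}$ for $\delta\le1$. By Dudley's inequality, their width is $O(\sqrt M)$.

There are at most $M^2e^{6x}2^{2\rho+J+1}\le e^M$ choices of $r,k,S,(a_j)$. Apply (G3) to each with $t=\sqrt{2M}$. For large $C_2$, (P4) follows except with probability $e^{-M}$.

The total failure probability is at most $3e^{-x}$. Since $x\ge3m/C^{1+1/\alpha}\ge3$, this is at most $\exp(-m/C^{1+1/\alpha})$. ∎

### B. Proof of Theorem 2

In this subsection, $\lesssim$ hides numerical constants that do not depend on $g$, $p$ or any dimension. Two elementary lemmas connect the level weights with the Schatten norm.

**Lemma 1.** *For $\tau>0$, let $a_j$ count the singular values of $H$ with $2^j\sigma_l>\tau q^{-j/2}$. Then $(a_j)$ is nondecreasing, and*

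$$\sum_{j\ge0}a_jq^{-j}\le\tfrac43\tau^{-p}\|H\|_p^p,\qquad\sum_{j\ge0}4^j\|H-[H]_{a_j}\|_F^2\le\tfrac43\tau^{2-p}\|H\|_p^p.$$

*Proof.* Since $2^jq^{j/2}=q^{j/p}$, the condition reads $q^j>(\tau/\sigma_l)^p$. For fixed $\sigma_l>0$, the sum of $q^{-j}$ over these $j$ is at most $\frac43(\sigma_l/\tau)^p$. The sum of $4^j=q^{2\alpha j}$ over the other $j$ is at most $\frac43(\tau/\sigma_l)^{2-p}$, because $2\alpha p=2-p$. Multiply the second bound by $\sigma_l^2$, and sum both over $l$. ∎

**Lemma 2.** *If the matrices $X_j$ have mutually orthogonal row spaces, then*

$$\Big\|\sum_jX_j\Big\|_p\le\Big(\sum_jq^{-j}\operatorname{rank}X_j\Big)^\alpha\Big(\sum_j4^j\|X_j\|_F^2\Big)^{1/2}.$$

*Proof.* Let $\Pi_j$ project onto the row space of $X_j$. Then $\sum_jX_j=(\sum_j2^jX_j)(\sum_j2^{-j}\Pi_j)$. Apply Hölder's inequality for Schatten norms with $1/p=1/2+\alpha$. ∎

The main work is to show that one step halves the error. Fix a closest $X_0\in\Sigma_{r,k}$ to $X$ in the atomic norm, and put

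$$N=X-X_0,\qquad\xi=\omega\big(\|N\|_{(r,k)}+\|z\|_2\big).$$

**Lemma 3.** *Let $g$ be a sufficiently large absolute constant. If $Z\in\Sigma_{r,2k}$, $\eta>0$ and $\eta\ge\max\{\|X_0-Z\|_p,\xi\}$, then every possible output $Z'$ of $\mathrm{Step}(Z,\eta)$ satisfies $\|Z'-X_0\|_p\le\eta/2$.*

We prove this in parts 1–4. Let $H=X_0-Z\in\Sigma_{2r,3k}$. Choose a nonempty set $T$ that contains its support, with $|T|\le3k$. Let $S=T\cup\widehat T$, and take $O_j,R_j$ from (P2) for this $S$.

#### 1) Recovery of the Sketch

We claim that, for $j\le J_r$,

$$\widehat Y_j=2^jO_jH+L_j+E_j,\qquad\sum_{j\le J_r}\frac{\operatorname{rank}L_j}{\rho_j}\le2\beta^2,\qquad\sum_{j\le J_r}\|E_j\|_F^2\lesssim\eta^2.\tag{7}$$

The residual is $u=\mathcal B\Phi(H)+\mathcal B\Phi(N)+\omega z$. We first treat $N$.

Take an optimal decomposition $N=\sum_iN_i$, and apply (P2) to the support of each nonzero $N_i$. This splits $\Phi(N)=Y'+Y''+Y'''$. The tuple $Y'$ collects the near-isometric parts at levels $j\le J_r$, and $Y''$ collects the defects at those levels. The tuple $Y'''$ contains the levels $j>J_r$.

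By (P4) with all $a_j=0$, we have $\|\mathcal B(Y')\|_2\le4\omega\|N\|_{(r,k)}\le4\eta$. By $\|RN_i\|_*\le\|R\|_F\|N_i\|_F$, Cauchy–Schwarz and (P2), we have $\|Y''\|_\sharp\le\beta\eta$. By (P3), we have $\|Y'''\|_\sharp\le8\eta$.

Now suppose $\|Y\|_\sharp\le\chi\eta$ with $0<\chi\le8$. Let the tuple $L$ keep the singular components of each $Y_j$ above $\eta/(\chi\sqrt{\rho_j})$. Then

$$\operatorname{rk}(L)\le\chi\|Y\|_\sharp/\eta\le\chi^2,\qquad\|Y-L\|_F^2\le\eta\|Y\|_\sharp/\chi\le\eta^2.$$

Hence $\|\mathcal B(Y-L)\|_2\lesssim\eta$ by (P1). Applying this to $Y''$ and $Y'''$ gives tuples $L''$ and $L'''$ with $\operatorname{rk}(L'')\le\beta^2$ and $\operatorname{rk}(L''')\le64$.

Take $a_j$ from Lemma 1 with $\tau=\eta$. Put $L_j=2^jR_jH+L''_j$ for $j\le J_r$. These matrices satisfy the rank bound in (7). Define

$$Y_j^0=\begin{cases}2^jO_j[H]_{a_j}+L_j,&j\le J_r,\\2^j\Phi_jH+L_j''',&j>J_r.\end{cases}$$

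Lemma 1 and (P4) control the omitted parts $2^jO_j(H-[H]_{a_j})$. With the bounds above, they give $\|u-\mathcal B(Y^0)\|_2\lesssim\eta$.

We next bound $\operatorname{rk}(Y^0)$. At levels with $q^j<r$, the first summands contribute at most $4/3$, by Lemma 1. At the other levels they have rank at most $2r$, and contribute at most $8/3+2(g+1)$. Adding $2\beta^2+64$ gives $\operatorname{rk}(Y^0)\le b$.

Let $D=Y^\sharp-Y^0$. Mirsky's inequality gives

$$\|Y_j^0+D_j\|_*\ge\|Y_j^0\|_*+\|D_j\|_*-2\sqrt{\operatorname{rank}Y_j^0}\,\|D_j\|_F.$$

Sum this with weights $\rho_j^{-1/2}$ and use the near-optimality of $Y^\sharp$. With (P1) for the first inequality, we obtain

$$\tfrac12\|D\|_F\le\mu\|D\|_\sharp+\|\mathcal B(D)\|_2\le2\|u-\mathcal B(Y^0)\|_2+\eta+2\mu\sqrt b\,\|D\|_F.$$

Since $2\mu\sqrt b=1/4$, it follows that $\|D\|_F\lesssim\eta$.

For $j\le J_r$ we have $\operatorname{rank}L_j\le2\beta^2q^{g+1}r\le r$, so $\operatorname{rank}Y_j^0\le3r$. Therefore $\|\widehat Y_j-Y_j^0\|_F\le2\|D_j\|_F$. Now (7) holds with $E_j=\widehat Y_j-Y_j^0-2^jO_j(H-[H]_{a_j})$.

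#### 2) Decomposition of the Error Term

From here on, levels run over $0\le j\le J_r$. Put $c_j=\operatorname{rank}L_j$ and $\tau=\beta^{-1/p}\eta$. Then $\theta_j^2=\tau^2q^{-j}$ and $\beta\tau^2=\kappa^2\eta^2$. Since $\rho_j\le q^j$ and $\beta\kappa^2\le1$, (7) and (P2) imply

$$\sum_jc_jq^{-j}\le2\beta^2,\qquad\sum_j\theta_j^2\big(c_j+\|R_j\|_F^2\big)\le3\eta^2.\tag{8}$$

Define $F_j^2=\sum_l\min\{\sigma_l(\widehat Y_j)^2,\theta_j^2\}$. For every matrix $V$,

$$F_j^2\le\theta_j^2\operatorname{rank}V+\|\widehat Y_j-V\|_F^2.$$

Take $V=2^jO_j[H]_{a_j}+L_j$, where $a_j$ now comes from Lemma 1 with the present $\tau$. Let $h_j$ count the singular values of $\widehat Y_j$ above $\theta_j$. Lemma 1, (7) and (8) give

$$\sum_jF_j^2\lesssim\kappa^2\eta^2,\qquad\sum_jh_jq^{-j}\le\tau^{-2}\sum_jF_j^2\lesssim\beta.\tag{9}$$

For large $g$, (8) and (9) force the integers $c_0$ and $h_0$ to vanish. Thus $U_0=\{0\}$ and $\sum_jQ_j=I$. The matrix $Q_{\ge j}=\sum_{i\ge j}Q_i$ projects onto $U_j^\perp$, so

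$$\|\widehat Y_jQ_{\ge j}\|\le\theta_j,\qquad\|\widehat Y_jQ_{\ge j}\|_F\le F_j.\tag{10}$$

Let $O_{j,T}$ consist of the columns of $O_j$ indexed by $T$. Let $P_j$ be the orthogonal projector onto $\operatorname{range}(O_{j,T})\cap\operatorname{range}(L_j)^\perp$. Then

$$P_jL_j=0,\qquad\operatorname{rank}\big((I-P_j)O_{j,T}\big)\le c_j.$$

Put $\Gamma_j=O_{j,T}^+P_j$, where $+$ denotes the pseudoinverse, so that $\|\Gamma_j\|\le2$. Define matrices supported on $T$ by

$$H_j=\Gamma_jO_{j,T}H=2^{-j}\Gamma_j(\widehat Y_j-E_j),\qquad K_j=H-H_j=O_{j,T}^+(I-P_j)O_{j,T}H.\tag{11}$$

We have $\operatorname{rank}K_j\le c_j$. The error of Step 3 is

$$H-\widehat H=\sum_j\Delta_j+K,\qquad\Delta_j=(H_j-2^{-j}W_{\widehat T})Q_j,\qquad K=\sum_jK_jQ_j.\tag{12}$$

The first part is the estimation error. The second is the part of $H$ hidden by the defects.

#### 3) Bounds on the Two Parts

*The estimation error.* Put $G_j=\Gamma_j\widehat Y_jQ_j$ and $G=\sum_jG_j$. These matrices are supported on $T$. They satisfy $\|G_j\|_F\le2F_j$ and $O_jG_j=P_j\widehat Y_jQ_j$. Consequently,

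$$(W_S-G)Q_j=(O_j^TO_j-I)G_j+O_j^T(I-P_j)\widehat Y_jQ_j+R_j^T\widehat Y_jQ_j.$$

The first term has Frobenius norm at most $6F_j/\kappa$. By (10), the third has Frobenius norm at most $\theta_j\|R_j\|_F$.

For the middle term, the matrix $(I-P_j)\widehat Y_jQ_j$ has spectral norm at most $\theta_j$. By (7), it differs from $(I-P_j)E_jQ_j$ by a matrix of rank at most $2c_j$. Its squared Frobenius norm is therefore at most $2c_j\theta_j^2+\|E_j\|_F^2$.

Summing squares over $j$ and using (7)–(9) gives $\|W_S-G\|_F\lesssim\eta$. Since $\widehat T\subset S$, the matrix $W_{\widehat T}$ is a best approximation of $W_S$ with at most $3k$ nonzero rows. Hence

$$\|W_{\widehat T}-G\|_F\le2\|W_S-G\|_F\lesssim\eta.$$

By (11), $2^j\Delta_j=(G-W_{\widehat T})Q_j-\Gamma_jE_jQ_j$. Thus $\sum_j4^j\|\Delta_j\|_F^2\lesssim\eta^2$.

For $j<J_r$ we have $\operatorname{rank}\Delta_j\le\operatorname{rank}Q_j\le h_{j+1}$. At the last level,

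$$\operatorname{rank}\Delta_{J_r}\le\operatorname{rank}H+\operatorname{rank}\widehat Y_{J_r}\le5r\le5\beta q^{J_r}.$$

By (9), $\sum_jq^{-j}\operatorname{rank}\Delta_j\lesssim q\beta$. Lemma 2 now yields

$$\Big\|\sum_j\Delta_j\Big\|_p\lesssim(q\beta)^\alpha\eta=2\eta/\kappa.\tag{13}$$

*The hidden part.* Let $\gamma_j=2^j\|H_jQ_{\ge j}\|_F$. By (10) and (11), $\gamma_j\le2(F_j+\|E_j\|_F)$, so $\sum_j\gamma_j^2\lesssim\kappa^2\eta^2$. For every level $i$,

$$K=\Big(\sum_{j<i}K_jQ_j+K_iQ_{\ge i}\Big)+\Big(H_iQ_{\ge i}-\sum_{j\ge i}H_jQ_j\Big).$$

The first bracket has rank at most $\bar c_i=c_0+\dots+c_i$. The second has squared Frobenius norm at most $4\sum_{j\ge i}4^{-j}\gamma_j^2$. It follows that

$$\sum_i4^i\|K-[K]_{\bar c_i}\|_F^2\le\tfrac{16}3\sum_j\gamma_j^2\lesssim\kappa^2\eta^2.$$

We have $\bar c_0=0$ and $\operatorname{rank}K\le\bar c_{J_r}$. So $K$ is the sum of the blocks $[K]_{\bar c_{i+1}}-[K]_{\bar c_i}$ over $0\le i<J_r$. These blocks have orthogonal row spaces. Block $i$ has rank at most $c_{i+1}$ and Frobenius norm at most $\|K-[K]_{\bar c_i}\|_F$. Lemma 2 and (8) give

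$$\|K\|_p\lesssim(2q\beta^2)^\alpha\kappa\eta\lesssim\eta/\kappa.\tag{14}$$

#### 4) Pruning

By (12)–(14), the number $\delta=\|\widetilde X-X_0\|_p$ satisfies $\delta\lesssim\eta/\kappa$.

The indicator of the complement of the support of $X_0$ is feasible in Step 4, with objective value at most $\delta$. Outside $S'$ we have $\lambda_i\ge1/2$. Therefore

$$\|\widetilde X-\widetilde X_{S'}\|_p\le2\|\operatorname{diag}(\lambda)\widetilde X\|_p\le2\delta+2\eta/\kappa.$$

Truncation to rank $r$ at most doubles the distance to $X_0$. Hence

$$\|Z'-X_0\|_p\le6\delta+4\eta/\kappa\lesssim\eta/\kappa.$$

The hidden constant does not depend on $g$. Choosing $g$ large proves Lemma 3. ∎

#### 5) Proof of the Main Error Bound

We first show that

$$\|X_0\|_p\le\xi+\omega\|y\|_2.\tag{15}$$

Suppose not. Regard the zero vector as the measurements of $X$ with noise $z-y$. Apply Lemma 3 with $Z=0$ and $\eta=\|X_0\|_p$. Since $u=0$, the zero matrix is a possible output. This gives $\|X_0\|_p\le\|X_0\|_p/2$, a contradiction.

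By the acceptance rule, $\|Z_{t'}-Z_t\|_p\le4\eta_t$ whenever $t'\ge t$. There are two cases.

If $\omega\|y\|_2\le\xi$, then (15) gives $\|\widehat X-X_0\|_p\le4\eta_0+2\xi\le10\xi$. This includes the case $y=0$.

Otherwise, (15) gives $\|Z_0-X_0\|_p\le\eta_0$. Let $t_*$ be the first index with $\eta_{t_*}<\xi$, or infinity if there is none. Suppose $t<t_*$ and $\|Z_t-X_0\|_p\le\eta_t$. By Lemma 3, the candidate lies within $\eta_{t+1}$ of $X_0$. It lies within $3\eta_t/2$ of $Z_t$, so it is accepted. By induction, the error is at most $\eta_t$ for $t\le t_*$. After that it is at most $5\eta_{t_*}\le5\xi$.

In both cases,

$$\|\widehat X-X\|_p\le10\xi+2^{1-\nu}\omega\|y\|_2+r^\alpha\|N\|_{(r,k)}.$$

Since $\omega\le4\kappa\rho^\alpha$ and $r\le\rho$, the theorem follows. ∎

### C. Proof of Theorem 3

Each error bound in the theorem implies exact recovery on $\Sigma_{r,k}$ from noiseless data. In particular, $\mathcal D(0)=0$.

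*Part (a).* The set $\Sigma_{r,k}$ contains linear subspaces of dimensions $rk$ and $rn_2$, so $m\ge r\max(k,n_2)$. This suffices if $n_1\le16k$.

Otherwise we adapt the volume argument of [17]. There are at least $(n_1/4k)^{k/2}$ sets $T$ of size $k$ whose pairwise intersections have size less than $k/2$ [15, Lemma 10.12]. For each $T$, form $X_T\in\Sigma_{r,k}$ by placing one entry $k^{-1/2}$ in every row of $T$, spread as evenly as possible over $r$ columns. Then $\|X_T\|_{(r,k)}=1$.

For $T\ne T'$, restrict $X_T-X_{T'}$ to the rows in $T\setminus T'$. The result has squared Frobenius norm at least $1/2$ and squared spectral norm at most $2/r$. The inequality $\|V\|_F^2\le\|V\|^{2-p}\|V\|_p^p$ then gives $\|X_T-X_{T'}\|_p\ge r^\alpha/3$.

If $V\in\ker\mathcal A$, then $X_T-V$ is decoded as $X_T$. Hence $\|V\|_p\le\Lambda r^\alpha\|X_T-X_{T'}-V\|_{(r,k)}$. By the triangle inequality,

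$$\tfrac13\le(\Lambda+1)\|X_T-X_{T'}-V\|_{(r,k)}.$$

The images of the $X_T$ in the quotient by $\ker\mathcal A$ thus lie in the unit ball and are $1/(3\Lambda+3)$-separated. The quotient has dimension at most $m$, so comparing volumes gives $(n_1/4k)^{k/2}\le(6\Lambda+7)^m$. Together with the first bound, this proves (a).

*Part (b).* Choose $X\in\Sigma_{r,k}$ with $k$ rows of norm $k^{-1/2}$ and $r$ singular values equal to $r^{-1/2}$. An equal-norm tight frame of $k$ vectors in $\mathbb R^r$ provides one.

Apply independent random signed permutations to its rows and columns. This preserves the stated properties, and the vectorized matrix has second moment $I/(n_1n_2)$. So some realization has $\|\mathcal A(X)\|_2^2\le D$. Taking $z=-\mathcal A(X)$ gives $r^\alpha=\|X\|_p\le\Lambda\sqrt D$.

*Part (c).* Let $X'$ be the orthogonal projection of this random $X$ onto $(\ker\mathcal A)^\perp$. Then $\mathcal A(X')=\mathcal A(X)$, and some realization has $\|X'\|_F^2\le m/(n_1n_2)$. For that realization,

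$$\|X'\|_{2,1}\le\sqrt{m/n_2},\qquad\|X'\|_*\le\sqrt{m/\max(n_1,n_2)}.$$

Since $\|X\|_{2,1}=\sqrt k$ and $\|X\|_*=\sqrt r$, the first assertion follows.

A decoder satisfying (2) returns $X$ from $\mathcal A(X')$. Apply (2) to $X'$ with $X_0=0$, and use $m_*\le n_1n_2$:

$$1-\frac m{m_*}\le\|X-X'\|_F^2\le\Lambda^2\Big(1+\frac1{\sqrt2}\Big)^2\frac m{m_*}\le3\Lambda^2\frac m{m_*}.$$

This proves the second assertion. ∎

## VI. The Cost of the Algorithm

We count real arithmetic operations, evaluations of powers, and SVDs. Each iteration consists of linear algebra and two convex programs.

The first program has $n_2\sum_js_j=O(mn_2)$ variables, and its minimizers satisfy $\|Y\|_F\le\sqrt\rho\,\|u\|_2/\mu$. The second has $n_1$ variables over an explicit polytope. Values and subgradients of both objectives are computed by SVDs.

Under (4) and the graded RIP, the operator norms of $\Phi$ and $\mathcal B$ are polynomial in $n_1,n_2,m$. All iterates satisfy $\|Z_t\|_p\le4\eta_0$, and every required tolerance is at least $2^{-\nu}\eta_0/\kappa$. The ellipsoid method therefore solves both programs in time polynomial in $n_1,n_2,m$ and $\nu$. The same holds for the whole decoder, with a degree that does not depend on $p$, $r$ or $k$. The absolute constants are large, and we make no claim about practical speed.

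## VII. Conclusion

The sampling rate proposed in [1] can be attained in polynomial time, uniformly over all matrices and all noise vectors, after changing the operator, the decoder and the measure of model error. For every Schatten norm with $p<2$, the number of measurements and the noise amplification are both optimal in order. A single operator also attains this rate for all ranks and sparsities at once, with error factor $O(m^{\alpha/2})$.

We have not settled whether the small loss at $p=2$ can be removed for all parameters. We also leave open whether an operator with the two-sided RIP of [1] admits an equally good efficient decoder.

## References

[1] M. Golbabaee and P. Vandergheynst, "Compressed sensing of simultaneous low-rank and joint-sparse matrices," arXiv:1211.5058, 2012.

[2] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, 2015.

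[3] S. Bahmani and J. Romberg, "Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements," *Inf. Inference*, 2016.

[4] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, 2009.

[5] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, 2011.

[6] A. Bourrier, M. E. Davies, T. Peleg, P. Pérez and R. Gribonval, "Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems," *IEEE Trans. Inf. Theory*, 2014.

[7] K. Lee, Y. Wu and Y. Bresler, "Near optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization," arXiv:1312.0525.

[8] C. Kümmerle and J. Maly, "Recovering simultaneously structured data via non-convex iteratively reweighted least squares," arXiv:2306.04961.

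[9] S. Foucart, R. Gribonval, L. Jacques and H. Rauhut, "Jointly low-rank and bisparse recovery: Questions and partial answers," arXiv:1902.04731.

[10] S. Biswas, S. Poddar, S. Dasgupta, R. Mudumbai and M. Jacob, "Two step recovery of jointly sparse and low-rank matrices: Theoretical guarantees," arXiv:1412.2669.

[11] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[12] K. Lee, Y. Bresler and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[13] A. Belloni, V. Chernozhukov and L. Wang, "Square-root lasso: Pivotal recovery of sparse signals via conic programming," *Biometrika*, 2011.

[14] C. Hegde, P. Indyk and L. Schmidt, "Approximation algorithms for model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2015.

[15] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

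[16] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," arXiv:1603.00897.

[17] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, 2010.
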